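\documentclass[reqno,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Rl}{\mathbb{R}^l}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
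\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Impulse Control of Jump Diffusions without Ellipticity:\\ Sharp Regularity of the Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted impulse control of a multidimensional jump diffusion whose Brownian part may be degenerate or absent. The coefficients and the running cost are Lipschitz, the transaction cost is coercive and strictly subadditive, and the discount rate exceeds an explicit constant. If the diffusion and the small jumps together are nondegenerate of order $\alpha\in(1,2]$, then the value function is locally $C^{1,\alpha-1}$. The case $\alpha=2$ contains the known $W^{2,p}_{\loc}$ theorem. The exponent is optimal for every $\alpha$, and for $\alpha=1$ differentiability can fail in every dimension $n\ge2$.
\end{abstract}

\section{Introduction}

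We ask how much noise is needed to make the value function of an impulse control problem differentiable. Between interventions, the state $X_t\in\Rn$ solves
\begin{equation}\label{sde}
dX_t=\mu(X_{t-})\,dt+\sigma(X_{t-})\,dW_t+\int_{\Rl}j(X_{t-},z)\,\widetilde N(dt,dz),\qquad X_0=x,
\end{equation}
where $W$ is a Brownian motion, $N$ is an independent Poisson random measure with $\sigma$-finite intensity $dt\,\nu(dz)$, and $\widetilde N=N-dt\,\nu(dz)$. A control $V=(\tau_i,\xi_i)_{i\ge1}$ moves the state by $\xi_i$ at time $\tau_i$. Writing $X^V$ for the controlled process, its cost and the value function are
\begin{equation}\label{value}
J_x[V]=\E_x\Big[\int_0^\infty e^{-rt}f(X^V_t)\,dt+\sum_i e^{-r\tau_i}B(\xi_i)\Big],\qquad u(x)=\inf_VJ_x[V].
\end{equation}

\paragraph{The HJB equation and earlier work}
Dynamic programming leads to the quasi-variational inequality
\begin{equation}\tag{HJB}
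\max(\Ell u-f,\;u-\M u)=0\quad\text{in }\Rn,
\end{equation}
where $\M\vf(x)=\inf_\xi\{\vf(x+\xi)+B(\xi)\}$ and
\[
\Ell\vf=r\vf-\tfrac12\tr[\sigma\sigma^{\mathsf T}D^2\vf]-\mu\cdot D\vf-\int_{\Rl}\big[\vf(\cdot+j(\cdot,z))-\vf-j(\cdot,z)\cdot D\vf\big]\nu(dz).
\]
The smooth fit principle asserts that $Du$ is continuous across the boundary of $\{u<\M u\}$.

For uniformly elliptic diffusions with nonnegative impulses, $C^{1,1}$ estimates go back to Caffarelli and Friedman \cite{CF}; see also \cite{Jain}. Guo and Wu \cite{GW} obtained $u\in W^{2,p}_{\loc}$, $p<\infty$, for general transaction costs. Davis, Guo and Wu \cite{DGW} extended this to jumps of finite variation, assuming $\sigma\in C^{1,1}_{\loc}$. Bayraktar, Emmerling and Menaldi \cite{BEM} treated jumps of infinite variation, with $C^{1,1}$ coefficients, a semiconcave running cost and structural conditions on $j$. The finite horizon problem is studied in \cite{CG}. All these results require $\sigma\sigma^{\mathsf T}\ge\lambda I$, and they handle the jumps as a perturbation of the diffusion.

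Less is known without ellipticity. For degenerate diffusions, Federico, Ferrari and Rosestolato \cite{FFR} show that a value function already known to be semiconcave (in our sign convention) is differentiable along the range of $\sigma$. For optimal stopping of jump processes, where the obstacle is given, H\"older and Lipschitz estimates are proved in \cite{DPP}. Optimal regularity is known for smooth obstacles and symmetric stable operators \cite{CRS,RW}. In impulse control, however, the obstacle $\M u$ is built from the unknown, and with Lipschitz data there is no semiconcavity to start from.

\paragraph{This work}
We let the jumps take part in the smoothing. Ellipticity is replaced by the locally uniform lower bound
\begin{equation}\label{order}
Q(x,\rho):=\sigma(x)\sigma(x)^{\mathsf T}+\int_{\{|j(x,z)|\le\rho\}}j(x,z)j(x,z)^{\mathsf T}\nu(dz)\ \ge\ \lambda\rho^{2-\alpha}I,\qquad 0<\rho\le1,
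\end{equation}
a condition of the type used by Picard \cite{Picard} for densities. For $\alpha=2$ it is ellipticity, and for $\alpha<2$ it allows $\sigma\equiv0$. We assume no matching upper bound, no symmetry and no density for the jumps. For Lipschitz coefficients and running cost, a coercive and strictly subadditive transaction cost, and a sufficiently large discount rate (Section~\ref{sec:ass}), we prove the following.
\begin{itemize}
\item If \eqref{order} holds with $1<\alpha\le2$, then $u\in C^{1,\alpha-1}_{\loc}(\Rn)$, and $u$ is a classical solution in the continuation region (Theorems \ref{thm:main} and \ref{thm:cont}).
\item For each $\alpha\in(1,2]$ and each $n$, the exponent $\alpha-1$ is the best possible in this class (Theorem \ref{thm:sharp}(a)).
\item For $\alpha=1$ and $n\ge2$, smooth fit can fail, even with symmetric jumps of infinite variation in every direction (Theorem \ref{thm:sharp}(b)).
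\end{itemize}
The case $\alpha=2$ gives $W^{2,\infty}_{\loc}$ under weaker hypotheses than those of \cite{DGW}. The last item contrasts with the perpetual American put, where unbounded variation is enough for smooth fit \cite{AK}.

From \cite{GW,DGW} we take the observation that optimal impulses land inside the continuation region, so that interior regularity of $u$ controls $\M u$. The interior estimate needs a new proof. The Schauder estimates of \cite{FR,HWW} concern operators of a fixed order, and those of \cite{Kuhn} concern constant coefficients, whereas the order of $\Ell$ may vary with the point and the direction. We compare the process with one Euler step, an idea that Fournier and Printems \cite{FP} and Debussche and Fournier \cite{DF} used to construct densities. In time $t$ the Euler step makes an error of size $t$ and smooths at scale $t^{1/\alpha}$. The error is the smaller of the two precisely when $\alpha>1$.

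\section{Assumptions and Notations}\label{sec:ass}

The filtration $(\F_t)$ is the usual augmentation of the one generated by $W$ and $N$. A control is \emph{admissible} if the $\tau_i\in(0,\infty]$ are stopping times that increase strictly while finite and tend to $\infty$, and each $\xi_i$ is $\F_{\tau_i}$-measurable. Discounted terms at time $\infty$ are zero. All data are Borel.

\begin{definition}
Let $1\le\alpha\le2$. The noise is \emph{nondegenerate of order $\alpha$} in an open set $U$ if, for each compact $D\subset U$, there is $\lambda>0$ such that \eqref{order} holds for all $x\in D$.
\end{definition}

Nondegeneracy of order $\alpha$ implies nondegeneracy of every smaller order. Fix a Borel partition $\Rl=Z_0\cup Z_1$ with $\nu(Z_1)<\infty$. The hypotheses are as follows.
\begin{itemize}
\item[\textbf{(A1)}] $\mu$ and $\sigma$ are Lipschitz, with constants $C_\mu$ and $C_\sigma$ (Frobenius norm). The map $x\mapsto j(x,\cdot)$ is Lipschitz from $\Rn$ into $L^2(Z_0,\nu)$ with constant $C_0$, and into $L^1(Z_1,\nu)$ with constant $C_1$.
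\item[\textbf{(A2)}] Every point has a neighborhood in which the noise is nondegenerate of some order $\alpha>1$.
\item[\textbf{(A3)}] $f$ is nonnegative and Lipschitz, with constant $C_f$.
\item[\textbf{(A4)}] For some $K>0$, the function $B:\Rn\to[K,\infty)$ satisfies $B(\xi)\to\infty$ as $|\xi|\to\infty$, and $B(\xi+\xi')+K\le B(\xi)+B(\xi')$ for all $\xi,\xi'$.
\item[\textbf{(A5)}] $r>\kappa:=C_\mu+\frac12(C_\sigma^2+C_0^2)+2C_1$.
\end{itemize}
Under (A1), equation \eqref{sde} has a unique strong solution, which is a quasi-left-continuous strong Markov process.

\begin{remark}\label{rem:DGW}
The hypotheses of \cite{DGW} imply (A1)--(A5). That paper assumes ellipticity, (A3), a stronger form of (A4), Lipschitz $\mu$ and $\sigma$, and
\[
j(x,\cdot)\in L^1(\nu),\qquad |j(x,z)-j(y,z)|\le C_j(z)|x-y|,\qquad r>2C_\mu+C_\sigma^2+\textstyle\int C_j^2\,d\nu,
\]
with $C_j\in L^1(\nu)\cap L^2(\nu)$. Take $Z_1=\{|j(0,\cdot)|>R\}$. Then (A1) holds with $C_0^2\le\int C_j^2\,d\nu$ and $C_1\le\int_{Z_1}C_j\,d\nu$. The last integral tends to $0$ as $R\to\infty$, which gives (A5).

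A model outside the scope of \cite{DGW,BEM} is $j(x,z)=\varsigma(x)z$, where $\varsigma$ is a Lipschitz field of invertible matrices, $\nu$ is any $\alpha$-stable L\'evy measure not carried by a proper subspace, $1<\alpha<2$, and $\sigma$ is any Lipschitz matrix. Here (A1) and (A2) hold with $Z_1=\{|z|>1\}$.
\end{remark}

We write $\B_R(x)$ for an open ball and $\B_R=\B_R(0)$. For noninteger $\beta>0$, $C^\beta$ stands for $C^{\lfloor\beta\rfloor,\beta-\lfloor\beta\rfloor}$. Cutoff functions are smooth and take values in $[0,1]$.

\section{Preliminary Results}

This section uses (A1) and (A3)--(A5), but not (A2).

\begin{lemma}\label{lem:lip}
The functions $u$ and $\M u$ are finite, nonnegative and Lipschitz. Moreover,
\begin{equation}\label{integr}
\E_x\sup_{t\ge0}e^{-r_0t}|X_t|<\infty\qquad\text{for every }r_0>\kappa .
\end{equation}
\end{lemma}

\begin{proof}
The function $\vf_\ve(y)=(\ve^2+|y|^2)^{1/2}$ satisfies $D^2\vf_\ve\le I/\vf_\ve$ and
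\[
\vf_\ve(y+h)-\vf_\ve(y)-D\vf_\ve(y)\cdot h\le\min\Big\{\frac{|h|^2}{2\vf_\ve(y)},\,2|h|\Big\}.
\]
Let $\Delta_t$ be the difference of two states started at $x,x'$ under the same control. The impulses cancel in $\Delta$. Apply It\^o's formula, using the first bound on $Z_0$ and the second on $Z_1$. This gives $\E\vf_\ve(\Delta_t)\le e^{\kappa t}\vf_\ve(x-x')$. Letting $\ve\to0$, we get
\begin{equation}\label{Jlip}
J_x[V]\le J_{x'}[V]+\frac{C_f}{r-\kappa}|x-x'|.
\end{equation}
The same computation for $\vf_1(X_t)$ gives $\E_x|X_t|\le C(1+|x|)(1+t)e^{\kappa t}$, so the control without impulses has finite cost. Hence $u$ is finite and Lipschitz, and so is $\M u$. Finally, \eqref{integr} follows by summing over unit time intervals, using the Markov property and the standard bound $\E_x\sup_{t\le1}|X_t|\le C(1+|x|)$.
\end{proof}

For Lipschitz $\vf\ge0$, put
\[
\T\vf(x)=\inf_\tau\E_x\Big[\int_0^\tau e^{-rt}f(X_t)\,dt+e^{-r\tau}\M\vf(X_\tau)\Big],
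\]
where $\tau$ ranges over stopping times with values in $[0,\infty]$. The next lemma is the classical dynamic programming principle (see \cite{OS}); we recall the argument.

\begin{lemma}\label{lem:dpp}
We have $u=\T u$. In particular, $u\le\M u$.
\end{lemma}

\begin{proof}
Let $V$ be admissible. Conditionally on $\F_{\tau_1}$, the later impulses form an admissible control for the shifted noise. Their cost, together with the running cost after $\tau_1$, is therefore at least $e^{-r\tau_1}u(X_{\tau_1}+\xi_1)$. Thus $J_x[V]\ge\T u(x)$.

Conversely, partition $\Rn$ into countably many Borel cells of diameter at most $\ve$. In each cell choose a point $y$, an $\ve$-minimizer $\xi$ for $\M u(y)$, and an $\ve$-optimal control for $y+\xi$. Given $\tau$, wait until $\tau+\ve$, and then use the impulse and the shifted control attached to the cell of $X_{\tau+\ve}$. By \eqref{Jlip}, the cost exceeds the stopping functional at $\tau+\ve$ by at most $C\ve$. Right continuity and \eqref{integr} allow $\ve\to0$, giving $u\le\T u$.
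\end{proof}

The \emph{continuation region} $\C=\{u<\M u\}$ is open, and the \emph{action region} $\A=\{u=\M u\}$ is closed. The following observation comes from \cite{GW,DGW}.

\begin{lemma}\label{lem:target}
For each compact $D\subset\Rn$ there is a compact $D^*\subset\C$ with the following property. For every $a\in\A\cap D$ there is $a^*\in D^*$ such that
\[
u(a+h)-u(a)\le u(a^*+h)-u(a^*)\qquad\text{for all }h\in\Rn.
\]
\end{lemma}

\begin{proof}
Take a minimizing sequence $(\xi_k)$ for $\M u(a)$ with $B(\xi_k)\le\max_Du+1$. By (A4) it is bounded independently of $a$. Along a subsequence, $a+\xi_k\to a^*$ and $B(\xi_k)\to u(a)-u(a^*)$. Passing to the limit in $u(a+h)\le u(a+h+\xi_k)+B(\xi_k)$ gives the inequality. By (A4) we also have $\M u(a)\le\M u(a+\xi_k)+B(\xi_k)-K$. Hence $a^*$ lies in the closed subset $\{u\le\M u-K\}$ of $\C$.
\end{proof}

\section{Martingale Solutions}

We use (HJB) in martingale form, after moving the jumps in $Z_1$ into the running cost. Set
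\[
b(x)=\mu(x)-\int_{Z_1}j(x,z)\,\nu(dz),\qquad
\tilde f(x)=f(x)-ru(x)+\int_{Z_1}[u(x+j(x,z))-u(x)]\,\nu(dz).
\]
Both functions are Lipschitz. Let $Y=Y^y$ solve
\begin{equation}\label{Y}
dY_t=b(Y_t)\,dt+\sigma(Y_t)\,dW_t+\int_{Z_0}j(Y_{t-},z)\,\widetilde N(dt,dz),\qquad Y_0=y.
\end{equation}
Statements about $Y$ refer to the augmented filtration of $W$ and $N|_{Z_0}$. Put $\tau_\A=\inf\{t\ge0:Y_t\in\A\}$.

\begin{lemma}\label{lem:mart}
The process $u(Y_t)+\int_0^t\tilde f(Y_s)\,ds$ is a submartingale. Stopped at $\tau_\A$, it is a martingale.
\end{lemma}

\begin{proof}
We use the basic theorem of optimal stopping \cite{EK}, \cite[Chapter I]{PS}. For a right-continuous, quasi-left-continuous cost process on $[0,\infty]$ with integrable supremum, the value process is a submartingale, and it is a martingale until it first meets the cost process. By Lemmas \ref{lem:lip} and \ref{lem:dpp}, it follows that
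\[
U_t=e^{-rt}u(X_t)+\int_0^te^{-rs}f(X_s)\,ds
\]
is a submartingale, and a martingale until $X$ enters $\A$.

Let $T$ be the first time at which $N$ charges $Z_1$. This time is exponential with rate $\nu(Z_1)$, it is independent of $(W,N|_{Z_0})$ together with its mark, and $X=Y$ on $[0,T)$. Put $r'=r+\nu(Z_1)$. For a bounded stopping time $\tau$ of the smaller filtration, integrating out $T$ and its mark gives $\E U_{\tau\wedge T}=\E\hat U_\tau$, where
\[
\hat U_t=e^{-r't}u(Y_t)+\int_0^te^{-r's}(\tilde f+r'u)(Y_s)\,ds.
\]
So $\E\hat U_\tau$ is nondecreasing in $\tau$, and constant for $\tau\le\tau_\A$. Thus $\hat U$ is a submartingale, and a martingale up to $\tau_\A$. The process in the statement equals $u(y)+\int_0^te^{r's}d\hat U_s$ and inherits both properties.
\end{proof}

\begin{definition}
Equation \eqref{Y} is \emph{of class $(\alpha,\Lambda)$} if the following two conditions hold. The maps $b$, $\sigma$ and $j:\Rn\to L^2(Z_0,\nu)$ have Lipschitz constants, and norms at the origin, at most $\Lambda$. Inequality \eqref{order}, with the integral restricted to $Z_0$, holds in $\B_1$ with $\lambda=1/\Lambda$.
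\end{definition}

\begin{remark}[Scaling]\label{rem:scale}
For $0<d\le1$, the process $(Y_{d^2t}-x_0)/d$ solves an equation of the form \eqref{Y}. Its jump intensity is $d^2\nu$, and its coefficients are $d\,b$, $\sigma$ and $j/d$, evaluated at $x_0+d\,y$. Its truncated covariance is $Q(x_0+d\,y,d\rho)$, restricted to $Z_0$. This has two consequences.

(i) If the noise is nondegenerate of order $\alpha$ near $\overline{\B_d(x_0)}$, the rescaled equation is of class $(\alpha,\Lambda)$ for some $\Lambda$. Indeed, $Z_1$ contributes at most $\nu(Z_1)\rho^2=o(\rho^{2-\alpha})$ to $Q$, and the rest of $Q$ increases with $\rho$.

(ii) If \eqref{Y} is of class $(2,\Lambda)$ and $\B_d(x_0)\subset\B_1$, the rescaled equation is of class $(2,2\Lambda)$, however small $d$ is.
\end{remark}

Freezing the coefficients at $x$ gives a L\'evy process and its semigroup:
\[
L^x_t=b(x)t+\sigma(x)W_t+\int_0^t\!\!\int_{Z_0}j(x,z)\,\widetilde N(ds,dz),\qquad P^x_t\vf(y)=\E\vf(y+L^x_t).
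\]

\begin{lemma}
Let \eqref{Y} be of class $(\alpha,\Lambda)$, let $x,y\in\B_1$ and $h\in\Rn$, and put $\Xi_s=Y^{y+h}_s-Y^y_s-h$. For $t\le1$ and stopping times $\tau\le t$,
\begin{gather}
\E\sup_{s\le t}|Y^y_s-y|^2\le Ct,\qquad |\E Y^y_t-y|\le Ct,\label{m1}\\
\E\sup_{s\le t}|\Xi_s|^2\le Ct|h|^2,\qquad|\E\,\Xi_\tau|\le Ct|h|,\label{m2}\\
\E|Y^y_t-y-L^x_t|^2\le C(t^2+t|y-x|^2),\label{m3}
\end{gather}
where $C$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
It\^o's isometry and the inequalities of Doob and Gronwall give \eqref{m1} and $\E|Y^{y+h}_s-Y^y_s|^2\le C|h|^2$. The coefficients of $\Xi$ are bounded in norm by $\Lambda|Y^{y+h}_s-Y^y_s|$, which yields \eqref{m2}. The left side of \eqref{m3} is at most $C\int_0^t\E|Y^y_s-x|^2ds$, and \eqref{m1} applies.
\end{proof}

\section{Regularity of Value Function}

In Lemmas \ref{lem:grad}--\ref{lem:schauder}, equation \eqref{Y} is of class $(\alpha,\Lambda)$ with $1<\alpha\le2$. Constants depend only on $n$, $\alpha$, $\Lambda$ and the exponents and radii that appear.

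\subsection{Special Case: Frozen Coefficients}

In time $t$ the process may travel a distance $\sqrt t$, which can be much larger than the smoothing scale $t^{1/\alpha}$. We therefore use the weighted norms
\[
\|\vf\|_{x,t}=\sup_{y\in\Rn}\frac{|\vf(y)|}{1+|y-x|/\sqrt t}.
\]

\begin{lemma}\label{lem:grad}
Let $x\in\B_1$ and $0<t\le1$, and let $\vf$ be continuous with $\|\vf\|_{x,t}<\infty$. Then $P^x_t\vf$ is smooth, and
\[
\|D^kP^x_t\vf\|_{x,t}\le C(k)\,t^{-k/\alpha}\|\vf\|_{x,t}\qquad(k\ge1).
\]
\end{lemma}

\begin{proof}
Write $P_s=P^x_s$, $\|\cdot\|=\|\cdot\|_{x,t}$ and $\omega(y)=1+|y-x|/\sqrt t$. Since $\omega(y+a)\le\omega(y)(1+|a|/\sqrt t)$, we have
\begin{equation}\label{weight}
P_s(\omega^2)\le C\omega^2\quad(s\le t),\qquad \pi_\rho*\omega^2\le C\omega^2\quad(\rho\le\sqrt t),
\end{equation}
where $\pi_\rho(a)=\rho^{-n}(1+|a|/\rho)^{-n-3}$. It suffices to treat smooth $\vf$ whose derivatives of all orders, including order zero, are bounded and integrable. The general case follows by locally uniform approximation with bounded $\|\cdot\|$ and the Arzel\`a--Ascoli theorem.

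\emph{Step 1.} Put
\[
\Gamma(\psi)(y)=|\sigma(x)^{\mathsf T}D\psi(y)|^2+\int_{Z_0}|\psi(y+j(x,z))-\psi(y)|^2\nu(dz).
\]
Apply It\^o's isometry to the martingale $\theta\mapsto P_{s-\theta}\vf(y+L^x_\theta)$, and then use Jensen's inequality and translation invariance. This gives the known reverse Poincar\'e inequality (see \cite{BGL,DPX})
\begin{equation}\label{revP}
P_s(\vf^2)\ge\int_0^sP_\theta\Gamma(P_{s-\theta}\vf)\,d\theta\ge s\,\Gamma(P_s\vf).
\end{equation}

\emph{Step 2.} Suppose that $\hat\vf$ is supported in $\{|\xi|\le1/\rho\}$, where $\rho\le\sqrt t$. Let $\psi=P_s\vf$ with $s\le t$. Fix a cutoff $\chi\in C_c^\infty(\B_2)$ equal to $1$ on $\B_1$. For $|a|\le\rho$, define a kernel $K_a$ by
\[
\hat K_a(\xi)=\chi(\rho\xi)\,\frac{ia\cdot\xi}{e^{ia\cdot\xi}-1}.
\]
On the support we have $|a\cdot\xi|\le2<2\pi$. So the functions $\hat K_a(\cdot/\rho)$ form a bounded family in $C_c^\infty(\B_2)$, and $|K_a|\le C\pi_\rho$ uniformly in $a$. Moreover,
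\[
a\cdot D\psi=K_a*\big(\psi(\cdot+a)-\psi\big),\qquad \sigma(x)^{\mathsf T}D\psi=K_0*\big(\sigma(x)^{\mathsf T}D\psi\big).
\]
Square these identities and use the Cauchy--Schwarz inequality. Then put $a=j(x,z)$ and integrate over $\{z\in Z_0:|j(x,z)|\le\rho\}$. By \eqref{order},
\[
\Lambda^{-1}\rho^{2-\alpha}|D\psi|^2\le C\,\pi_\rho*\Gamma(\psi).
\]
Combining this with \eqref{revP} and \eqref{weight}, we obtain
\begin{equation}\label{band}
\|DP_s\vf\|\le Cs^{-1/2}\rho^{\alpha/2-1}\|\vf\|.
\end{equation}

\emph{Step 3.} Let $\rho_i=2^{-i}t^{1/\alpha}\le\sqrt t$. Take a Littlewood--Paley decomposition $\vf=\sum_{i\ge0}\vf_i$, with $\hat\vf_0$ supported in $\{|\xi|\le1/\rho_0\}$ and $\hat\vf_i$ in $\{1/(4\rho_i)\le|\xi|\le1/\rho_i\}$ for $i\ge1$. By \eqref{weight}, $\|\vf_i\|\le C\|\vf\|$. Estimate \eqref{band} gives $\|DP_t\vf_0\|\le Ct^{-1/\alpha}\|\vf\|$.

For $i\ge1$ the spectrum lies in an annulus, so $DP_t\vf_i$ is the convolution of $D^2P_t\vf_i$ with a kernel bounded by $C\rho_i\pi_{\rho_i}$. Two applications of \eqref{band} with $s=t/2$ yield
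\[
\|DP_t\vf_i\|\le C\rho_i\|D^2P_t\vf_i\|\le Ct^{-1}\rho_i^{\alpha-1}\|\vf\|=C\,2^{-i(\alpha-1)}t^{-1/\alpha}\|\vf\|.
\]
Summing over $i$ proves the case $k=1$. For general $k$, write $P_t=(P_{t/k})^k$ and place one derivative on each factor. The norms $\|\cdot\|_{x,t/k}$ and $\|\cdot\|_{x,t}$ differ by a factor of at most $\sqrt k$.
\end{proof}

\subsection{General Case: Lipschitz Coefficients}

The next lemma turns an estimate in time into regularity in space.

\begin{lemma}\label{lem:crit}
Let $0<\gamma\le1$ and $0<R'<R\le1$. Suppose that $|v(0)|\le H$, that $|v(y)-v(y')|\le H|y-y'|^\gamma$ on $\Rn$, and that
\begin{equation}\label{time}
|\E v(Y^y_t)-v(y)|\le Ht^\gamma\qquad(y\in\B_R,\ 0<t\le1).
\end{equation}
Then
\begin{equation}\label{freeze}
\|v-P^x_tv\|_{x,t}\le CHt^\gamma\qquad(x\in\B_{R'},\ 0<t\le1).
\end{equation}
If $\alpha\gamma\notin\{1,2\}$, then also $\|v\|_{C^{\alpha\gamma}(\B_{R'})}\le CH$.
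\end{lemma}

\begin{proof}
Take $H=1$, and let $x\in\B_{R''}$ with $R''=(R+R')/2$. For $y\in\B_R$, \eqref{time} and \eqref{m3} give
\[
|v(y)-P^x_tv(y)|\le t^\gamma+C\big(t+\sqrt t\,|y-x|\big)^\gamma\le Ct^\gamma\big(1+|y-x|/\sqrt t\big)^\gamma.
\]
For $y\notin\B_R$ the left side is at most $\E|L^x_t|^\gamma\le Ct^{\gamma/2}$. Since $|y-x|\ge R-R''$, the final bound holds there too. This proves \eqref{freeze}.

Put $t_k=2^{-k}$ and $v_0=P^x_1v$. For $k\ge1$, put
\[
v_k=P^x_{t_k}v-P^x_{t_{k-1}}v=P^x_{t_k}(v-P^x_{t_k}v).
\]
By Lemma \ref{lem:grad} and \eqref{freeze}, $|D^2v_k|\le Ct_k^{\gamma-2/\alpha}$ within distance $\sqrt{t_k}$ of $x$. Given $0<|h|\le1$, choose $i$ with $t_{i+1}<|h|^\alpha\le t_i$, so that $|h|\le\sqrt{t_i}$. If $\alpha\gamma<2$, the decomposition $v=\sum_{k\le i}v_k+(v-P^x_{t_i}v)$ gives
\[
|v(x+h)+v(x-h)-2v(x)|\le C|h|^2\sum_{k\le i}t_k^{\gamma-2/\alpha}+Ct_i^\gamma\le C|h|^{\alpha\gamma}.
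\]
This holds for all $x\in\B_{R''}$. For an exponent $\beta\in(0,2)\setminus\{1\}$, a bounded continuous function whose second differences are $O(|h|^\beta)$ in a ball is $C^\beta$ in every smaller ball, with the corresponding estimate. This is Zygmund's characterization \cite[Chapter V, \S4]{Stein}. Its local form follows by dyadic summation from the bounds $|v-v^\ve|\le C\ve^\beta$ and $|D^2v^\ve|\le C\ve^{\beta-2}$, valid for an even, compactly supported mollifier.
\end{proof}

We now apply Lemma \ref{lem:crit} repeatedly to obtain an interior Schauder estimate. Quadratic growth is allowed for the sake of a rescaling in Section \ref{sec:proof}.

\begin{lemma}\label{lem:schauder}
Let $1<\alpha<2$. Let $v$ be locally Lipschitz on $\Rn$, with $|v(0)|\le H$ and $|Dv(y)|\le H(1+|y|)$ a.e., and let $\|g\|_{C^{0,1}(\B_1)}\le H$. Suppose that, for each $y\in\B_1$, the process $v(Y^y_t)+\int_0^tg(Y^y_s)\,ds$, stopped when $Y^y$ leaves $\B_1$, is a martingale. Then $\|v\|_{C^{2,\alpha-1}(\B_{1/2})}\le CH$.
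\end{lemma}

\begin{proof}
Take $H=1$. Say that $v$ has \emph{property $(\beta)$} if $\|Dv\|_{C^\beta(\B_R)}\le C(R)$ for all $R<1$, where the Lipschitz norm is meant if $\beta=1$. Throughout, $R<1$, $y\in\B_R$, $Y=Y^y$ and $t\le1$.

\emph{Step 1: $v$ has property $(\alpha-1)$.} Let $\chi\in C_c^\infty(\B_2)$ equal $1$ on $\B_1$. Let $\theta$ be the exit time from $\B_1$, and put $S=\sup_{s\le t}|Y_s-y|$. The martingale property gives $\E v(Y_{t\wedge\theta})=v(y)+O(t)$. On $\{\theta\le t\}$ we have $S\ge1-R$, so
\[
\E|(\chi v)(Y_t)-v(Y_{t\wedge\theta})|\le C\,\E[1+S^2;\ S\ge1-R]\le C\,\E S^2\le Ct.
\]
Lemma \ref{lem:crit} now applies to $\chi v$ with $\gamma=1$.

\emph{Step 2: if $0<\gamma\le1$ and $\alpha\gamma\ne1$, property $(\gamma)$ implies property $(\alpha\gamma)$.} Let $\delta=(1-R)/4$ and $|h|<\delta$, and let $\Xi$ be as in \eqref{m2}. Redefine
\[
\theta=\inf\{s:|Y_s-y|+|\Xi_s|\ge\delta\},\qquad S=\sup_{s\le t}\big(|Y_s-y|+|\Xi_s|\big),
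\]
and put $\tau=t\wedge\theta$. Before $\theta$, both $Y$ and $Y^{y+h}$ lie in $\B_{R+2\delta}$. By \eqref{m1} and \eqref{m2},
\begin{equation}\label{exit}
\E[(1+S)^2;\ \theta\le t]\le C\,\E S^2\le Ct.
\end{equation}
Subtract the martingale identities for $y+h$ and $y$ at time $\tau$. The terms containing $g$ differ by $O(t|h|)$, and $\E\,\Xi_\tau=O(t|h|)$. Therefore
\[
v(y+h)-v(y)=\E\Psi+O(t|h|),\qquad \Psi:=v(Y_\tau+h+\Xi_\tau)-v(Y_\tau)-Dv(y)\cdot\Xi_\tau.
\]
We always have $|\Psi|\le C(1+S)(|h|+|\Xi_\tau|)$. So \eqref{exit}, \eqref{m2} and the Cauchy--Schwarz inequality give $\E[|\Psi|;\theta\le t]\le Ct|h|$. On $\{\theta>t\}$, property $(\gamma)$ gives
\[
|\Psi-Dv(Y_t)\cdot h|\le C|h+\Xi_t|^{1+\gamma}+C|Y_t-y|^\gamma|\Xi_t|,
\]
and the right side has expectation at most $C|h|^{1+\gamma}+Ct^{(1+\gamma)/2}|h|$.

Let $\tilde\chi\in C_c^\infty(\B_{R+3\delta})$ equal $1$ on $\B_{R+2\delta}$. Using \eqref{exit} once more, we arrive at
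\[
\big|v(y+h)-v(y)-\E(\tilde\chi Dv)(Y_t)\cdot h\big|\le C|h|^{1+\gamma}+Ct^{(1+\gamma)/2}|h|.
\]
Divide by $|h|$ and let $h\to0$ along a coordinate axis:
\[
|\E(\tilde\chi\,\partial_iv)(Y^y_t)-(\tilde\chi\,\partial_iv)(y)|\le Ct^{(1+\gamma)/2}\le Ct^\gamma.
\]
Since $\tilde\chi\,\partial_iv$ is $\gamma$-H\"older on $\Rn$, Lemma \ref{lem:crit} gives property $(\alpha\gamma)$.

\emph{Step 3.} Choose $\gamma_0\in(0,\alpha-1]$ so that none of the numbers $\alpha^k\gamma_0$ equals $1$. After finitely many uses of Step 2 the exponent exceeds $1$, so $v$ has property $(1)$. A last use of Step 2 gives property $(\alpha)$, which is the assertion.
\end{proof}

\begin{theorem}[Regularity in $\C$]\label{thm:cont}
Assume \textup{(A1)--(A5)}. Then $u\in C^2(\C)$, and $\Ell u=f$ at every point of $\C$. If the noise is nondegenerate of order $\alpha\in(1,2)$ in an open set $U$, then $u\in C^{2,\alpha-1}_{\loc}(U\cap\C)$.
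\end{theorem}

\begin{proof}
Rescale a small ball in $\C$ to $\B_1$ by Remark \ref{rem:scale}(i), lowering the order below $2$ if necessary. Lemmas \ref{lem:lip}, \ref{lem:mart} and \ref{lem:schauder} give the stated smoothness. Locally in $\C$, the integrand in $\Ell u$ is bounded by $C(|j|^2\wedge|j|)$, so (A1) makes $\Ell u$ continuous there. By It\^o's formula, the process in Lemma \ref{lem:mart} has drift $(f-\Ell u)(Y_t)$ until $Y$ leaves a small ball in $\C$. This drift must vanish.
\end{proof}

We can now state the main theorem, which holds across the free boundary.

\begin{theorem}[$C^{1,\alpha-1}_{\loc}$-Regularity]\label{thm:main}
Assume \textup{(A1)--(A5)}. Then $u\in C^1(\Rn)$. If the noise is nondegenerate of order $\alpha\in(1,2]$ in an open set $U$, then $u\in C^{1,\alpha-1}_{\loc}(U)$.
\end{theorem}

Taking $\alpha=2$ and recalling Remark \ref{rem:DGW}, we obtain the following.

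\begin{corollary}
Under \textup{(A1)--(A5)}, $u\in W^{2,\infty}_{\loc}$ in the open set where $\sigma\sigma^{\mathsf T}$ is invertible. In particular, the main theorem of \cite{DGW} holds with $p=\infty$ and without the hypothesis $\sigma\in C^{1,1}_{\loc}$.
\end{corollary}

Particular models may have smoother value functions. For the class as a whole, neither the exponent nor the restriction $\alpha>1$ can be improved.

\begin{theorem}[Sharpness]\label{thm:sharp}\mbox{}
\begin{enumerate}
\item[\textup{(a)}] Let $n\ge1$ and $\alpha\in(1,2]$. There are data satisfying \textup{(A1)--(A5)}, with coefficients independent of $x$ and noise nondegenerate of order $\alpha$ in $\Rn$, such that $u(x)=u(0)-(x_1^+)^\alpha$ near the origin.
\item[\textup{(b)}] Let $n\ge2$. There are data satisfying \textup{(A1)} and \textup{(A3)--(A5)}, with noise nondegenerate of order $1$ in $\Rn$, such that $u$ is not differentiable at the origin. One can take $\mu=0$, $\sigma\in C_c^\infty$, $j(x,z)=z$, and $\nu$ symmetric with $\int_{|z|\le1}|e\cdot z|\,\nu(dz)=\infty$ for every $e\ne0$.
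\end{enumerate}
In both cases $B$ is Lipschitz.
\end{theorem}

Section \ref{sec:proof} proves Theorem \ref{thm:main}. The examples are constructed in the appendix.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix $x_0\in U$. Rescale a small ball about $x_0$ to $\B_1$ as in Remark \ref{rem:scale}(i), replacing $u$ by $u(x_0+d\,\cdot)$ and $\tilde f$ by $d^2\tilde f(x_0+d\,\cdot)$. We keep the same notation. Then \eqref{Y} is of class $(\alpha,\Lambda)$, the functions $u$ and $\tilde f$ are Lipschitz, and Lemma \ref{lem:mart} still holds. Constants may now depend on all the data and on the chosen ball.

By Theorem \ref{thm:cont}, $u$ is $C^2$ near the compact set $D^*$ of Lemma \ref{lem:target}. It is also globally Lipschitz. Hence, for each $a\in\A\cap\B_1$, there is a vector $p_a$ with $|p_a|\le C$ and
\begin{equation}\label{parab}
u(y)\le\Pi_a(y):=u(a)+p_a\cdot(y-a)+C|y-a|^2\qquad\text{for all }y\in\Rn.
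\end{equation}
This yields a probabilistic counterpart of the Lewy--Stampacchia inequality.

\begin{lemma}\label{lem:LS}
For $y\in\B_{3/4}$ and $t\le1$, we have $|\E u(Y^y_t)-u(y)|\le Ct$.
\end{lemma}

\begin{proof}
Put $\tau=t\wedge\tau_\A$. Lemma \ref{lem:mart} gives $\E u(Y_t)\ge u(y)-Ct$ and $\E u(Y_\tau)\le u(y)+Ct$. It remains to show that $\E[u(Y_t)-u(Y_\tau)]\le Ct$. Only the event $\{\tau<t\}$ contributes, and there $Y_\tau\in\A$.

If $Y_\tau\in\B_1$, then the strong Markov property, \eqref{parab} and \eqref{m1} bound the conditional expectation at time $\tau$ by $Ct$. If $Y_\tau\notin\B_1$, then $S=\sup_{s\le t}|Y_s-y|\ge1/4$, and so $|u(Y_t)-u(Y_\tau)|\le CS\le4CS^2$. By \eqref{m1}, this case also contributes $O(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\alpha<2$, Lemma \ref{lem:LS} and Lemma \ref{lem:crit} with $\gamma=1$ give $u\in C^{1,\alpha-1}(\B_{1/2})$. By (A2), this argument applies near every point with some order in $(1,2)$. Hence $u\in C^1(\Rn)$, and $p_a=Du(a)$ in \eqref{parab}.

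Now let $\alpha=2$. By Theorem \ref{thm:cont} we may assume $0\in\A$. As in the classical obstacle problem \cite{Caf}, we prove a growth estimate at contact points and then rescale. The growth estimate is
\begin{equation}\label{growth}
|Du(x)-Du(a)|\le C|x-a|\qquad(a\in\A\cap\B_{1/4},\ x\in\Rn).
\end{equation}
Since $Du$ is bounded, we may suppose $0<|x-a|<1/4$. Put $t=|x-a|^2$ and $P_s=P^x_s$. By Lemma \ref{lem:grad} and \eqref{freeze},
\[
|DP_su(x)-DP_{2s}u(x)|=|DP_s(u-P_su)(x)|\le C\sqrt s.
\]
Also $DP_su(x)=P_sDu(x)\to Du(x)$ as $s\to0$. Summing over $s=2^{-k}t$, $k\ge1$, gives
\begin{equation}\label{g1}
|Du(x)-DP_tu(x)|\le C\sqrt t.
\end{equation}
The function $w=\Pi_a-u$ is nonnegative and vanishes at $a$. Direct computation for $\Pi_a$, and \eqref{freeze} for $u$, show that
\begin{equation}\label{g2}
|DP_t\Pi_a(x)-Du(a)|\le C\sqrt t,\qquad P_{2t}w(a)\le Ct.
\end{equation}

Write $L^x_t=\sigma(x)W_t+J_t$, with independent summands. Since $\alpha=2$, we have $\sigma(x)\sigma(x)^{\mathsf T}\ge I/\Lambda$, so $\sigma(x)W_t$ has a Gaussian density $G_t$. With $\bar w=\E w(\cdot+J_t)\ge0$,
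\[
P_tw=G_t*\bar w,\qquad P_{2t}w(a)=\E\,(G_{2t}*\bar w)(a+J_t).
\]
By Chebyshev's inequality there is $M=M(\Lambda)$ such that $|a+J_t-x|\le M\sqrt t$ with probability at least $1/2$. Whenever $|a'-x|\le M\sqrt t$, the formula for $G_t$ gives
\[
|DG_t(x-y)|\le Ct^{-1/2}G_{2t}(a'-y)\qquad\text{for all }y.
\]
Integrate against $\bar w(y)\,dy$, and average over $a'=a+J_t$ on the event above. We obtain
\[
|DP_tw(x)|\le Ct^{-1/2}P_{2t}w(a)\le C\sqrt t.
\]
Together with \eqref{g1} and \eqref{g2}, this proves \eqref{growth}.

Next let $x\in\C\cap\B_{1/8}$, and put $d=\dist(x,\A)<1/8$. Let $a\in\A\cap\B_{1/4}$ be a nearest point, and define
\[
v(y)=\frac{u(x+d\,y)-u(a)-Du(a)\cdot(x+d\,y-a)}{d^2},\qquad g(y)=\big(\tilde f+Du(a)\cdot b\big)(x+d\,y).
\]
By \eqref{growth}, $|v(0)|\le C$ and $|Dv(y)|\le C(1+|y|)$. Clearly $\|g\|_{C^{0,1}(\B_1)}\le C$. Since $Y_t-\int_0^tb(Y_s)\,ds$ is a martingale, Lemma \ref{lem:mart} shows that $(v,g)$ satisfies the martingale hypothesis of Lemma \ref{lem:schauder} for the process $(Y_{d^2t}-x)/d$. By Remark \ref{rem:scale}(ii), the equation of this process is of class $(2,2\Lambda)$, hence of class $(3/2,2\Lambda)$. Thus $|D^2u(x)|=|D^2v(0)|\le C$, with $C$ independent of $d$.

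Finally, take $x,x'\in\B_{1/8}$. If the segment joining them lies in $\C$, integrate the Hessian bound along it. Otherwise the segment contains a point $a\in\A$, and we apply \eqref{growth} twice. In both cases $|Du(x)-Du(x')|\le C|x-x'|$.
\end{proof}

\appendix
\section{Proof of Theorem \ref{thm:sharp}}

We prescribe the value function and then construct the costs. Write $\G=r-\Ell$ for the generator of $X$, and $v^\ve$ for the standard mollification of $v$.

\begin{lemma}\label{lem:real}
Assume \textup{(A1)} and \textup{(A5)}. Let $v$ be bounded and Lipschitz, let $F$ be compact, and put $\beta(\xi)=\sup_x[v(x)-v(x+\xi)]$. Suppose that:
\begin{enumerate}
\item[\textup{(i)}] there are $m,R>0$ such that $\beta\le3m$, and each $x\in F$ admits $\xi$ with $|\xi|\le R$ and $v(x)-v(x+\xi)=\beta(\xi)\ge2m$;
\item[\textup{(ii)}] there is a bounded Lipschitz function $g$ such that, as $\ve\to0$, $\G v^\ve\ge g-o(1)$ uniformly on $\Rn$, and $\G v^\ve\to g$ boundedly and pointwise outside $F$.
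\end{enumerate}
Then, up to an additive constant, $v$ is the value function for some Lipschitz costs $f$ and $B$ satisfying \textup{(A3)} and \textup{(A4)}.
\end{lemma}

\begin{proof}
Add a constant to $v$ so that $v\ge0$ and $f:=rv-g\ge1$. Put
\[
B(\xi)=\max\{\beta(\xi),2m\}+\frac{m}{2R}(|\xi|-R)^+.
\]
Since $(|\xi+\xi'|-R)^+\le(|\xi|-R)^++(|\xi'|-R)^++R$, condition (A4) holds with $K=m/2$. We have $v\le\M v$ because $B\ge\beta$, and equality holds on $F$ by (i). Apply It\^o's formula to $v^\ve$ and let $\ve\to0$. By (ii),
\[
v(x)\le\E_x\Big[\int_0^\tau e^{-rt}f(X_t)\,dt+e^{-r\tau}v(X_\tau)\Big]
\]
for every $\tau$, with equality for the entrance time into $F$. Hence $v=\T v$. By Lemma \ref{lem:dpp}, $u$ is also a fixed point of $\T$, and $0\le u\le\|f\|_\infty/r$.

We conclude by the concavity argument of Hanouzet and Joly \cite{HJ}. The map $\T$ is increasing and concave, and $\T0\ge c:=\min\{1/r,K\}$. Let $u_1,u_2$ be bounded nonnegative fixed points, so that $u_1,u_2\ge c$. Put $s=\inf(u_1/u_2)$. If $s<1$, then $u_1\ge\T(su_2)\ge su_2+(1-s)c$, which contradicts the definition of $s$ since $u_2$ is bounded. Thus $u_1\ge u_2$, and by symmetry $u=v$.
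\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}\textup{(a)}]
Let $r>0$, and let the coordinates of $X$ be independent L\'evy processes with generator
\[
\G_1\phi(y)=\int_0^\infty[\phi(y-s)-\phi(y)+s\phi'(y)]\frac{ds}{s^{1+\alpha}}\quad(\alpha<2),\qquad \G_1\phi=\phi''\quad(\alpha=2).
\]
Then (A1) and (A5) hold with $\kappa=0$, and the noise is nondegenerate of order $\alpha$. Homogeneity and convexity give the classical identity $\G_1(y^+)^\alpha=c_\alpha\one_{\{y>0\}}$, with $0<c_\alpha<\infty$.

Let $\phi(y)=(y^+)^\alpha\zeta(y)$, where the cutoff $\zeta$ equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. There are no upward jumps, so $\G_1\phi=c_\alpha\one_{\{y>0\}}$ for $y<2$. On $[1,\infty)$ the function $\G_1\phi$ is bounded and Lipschitz, because $\phi$ is Lipschitz, compactly supported and smooth away from $0$.

Take a cutoff $\eta\in C_c^\infty(\R^{n-1})$ equal to $1$ near the origin, to be omitted if $n=1$. Put
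\[
v(x)=-\phi(x_1)\,\eta(x_2,\dots,x_n),\qquad F=[-1,0]\times\supp\eta.
\]
Then $\G v+c_\alpha\eta\one_{\{x_1>0\}}$ is bounded and Lipschitz. Hence so is
\[
g=\G v-c_\alpha(1+x_1)\,\eta\,\one_{\{-1\le x_1\le0\}}.
\]
We have $\G v\ge g$, with equality outside $F$, and $\G v^\ve=(\G v)^\ve$. This gives (ii) of Lemma \ref{lem:real}. Every point of $F$ is a maximum point of $v$. So (i) holds with $2m=-\min v$, if $\xi$ is chosen to lead to a fixed minimum point.
\end{proof}

In part (b), impulses from near the origin land where there is no diffusion. There a Lipschitz running cost is compatible with a term $-x_1^2\log|x_1|$ in the value function, and $\M$ carries this term back to the origin. At the origin a diffusion is present. Acting on this term, it offsets the logarithmic divergence that the jumps produce at a corner.

\begin{proof}[Proof of Theorem \ref{thm:sharp}\textup{(b)}]
Let $\mu=0$ and $j(x,z)=z$. Let $\nu$ be the sum of the measures $s^{-2}\one_{\{|s|<1\}}ds$ on the coordinate axes. Then $Q(x,\rho)\ge2\rho I$, and $\int|e\cdot z|\,\nu(dz)=\infty$ for $e\ne0$. Let $\sigma=\sqrt{2s_0}\,\chi_0e_1$, where the cutoff $\chi_0\in C_c^\infty(\B_2)$ equals $1$ on $\B_1$. The constant $s_0>0$ is fixed in Step 3, and $r$ is then any number satisfying (A5). The generator is
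\[
\G=s_0\chi_0^2\,\partial_1^2+\Hc,\qquad\Hc=\sum_{i=1}^n\Hc_i,\qquad
\Hc_i\vf(x)=\int_0^1[\vf(x+se_i)+\vf(x-se_i)-2\vf(x)]\frac{ds}{s^2}.
\]

\emph{Step 1: a function with an isolated corner.} Write $x=(x',x_n)$ and $q(x)=\frac12(1+|x'|^2)x_n^2$. Let $\vartheta$ be smooth and even, with $\vartheta=0$ on $[-1,1]$, $\vartheta''>0$ elsewhere, and $\vartheta'(a)\to\infty$ as $a\to\infty$. Put
\[
c(a)=\vartheta(a)-\tfrac12a^2,\qquad\Phi(x,a)=q(x+ae_n)+c(a),\qquad p(x)=\min_{a\in\R}\Phi(x,a).
\]
We compute
\[
\Phi_a=(1+|x'|^2)x_n+a|x'|^2+\vartheta'(a),\qquad\Phi_{aa}=|x'|^2+\vartheta''(a).
\]
The minimizers are locally bounded in $x$, so $p$ is locally Lipschitz. If $x\ne0$, then $\Phi_{aa}>0$ at a minimizer, because either $x'\ne0$ or $\vartheta'(a)=-x_n\ne0$. By convexity in $a$ and the implicit function theorem, $p$ is smooth away from the origin, with $\partial_i^2p=\Phi_{x_ix_i}-\Phi_{x_ia}^2/\Phi_{aa}$. For $i<n$ we have $\Phi_{x_ia}=2x_i(x_n+a)$. Therefore, on $\B_5\setminus\{0\}$,
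\begin{equation}\label{pbounds}
|\partial_i^2p|\le C\quad(i<n),\qquad|\partial_n^2p|\le C|x'|^{-2}.
\end{equation}
Also $p(0)=0$, while the choices $a=\pm1$ give $p(0,x_n)\le\frac12x_n^2-|x_n|$. So $p$ is not differentiable at $0$.

\emph{Step 2: the function $v$, and condition \textup{(i)}.} Let $\ell(y)=-y^2\log|y|$ and $F=\overline{\B}_4$. Take a cutoff $\chi_1\in C_c^\infty(\B_5)$ equal to $1$ on $F$. For a large $R_0$, take a cutoff $\chi_2\in C_c^\infty(\B_{R_0})$ equal to $1$ at all points $x+ae_n$ for which $x\in F$ and $a$ minimizes $\Phi(x,\cdot)$. Let $c_0>0$ bound $|\ell(x_1)+p(x)|$ on $\B_5$ and $|\ell(x_1)+q(x)|$ on $\B_{R_0}$. With $x^*=(R_0+5)e_n$, define
\[
v(x)=\chi_1(x)\big[5c_0+\ell(x_1)+p(x)\big]+\chi_2(x-x^*)\big[-5c_0+\ell(x_1)+q(x-x^*)\big].
\]
This function is Lipschitz and is not differentiable at $0$. The two terms have disjoint supports, on which the brackets lie in $[4c_0,6c_0]$ and $[-6c_0,-4c_0]$ respectively. In particular, $\beta\le12c_0$.

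Let $x\in F$, let $a$ minimize $\Phi(x,\cdot)$, and put $\xi=x^*+ae_n$. Then
\[
v(x)-v(x+\xi)=10c_0+c(a)\ge8c_0.
\]
Now let $y\in\Rn$. If $y\in\B_5$ and $y+ae_n\in\B_{R_0}$, then
\[
v(y)-v(y+\xi)\le10c_0+p(y)-q(y+ae_n)\le10c_0+c(a).
\]
Otherwise $v(y)\le0$ or $v(y+\xi)\ge0$, and the difference is at most $6c_0$. Thus (i) of Lemma \ref{lem:real} holds with $m=4c_0$.

\emph{Step 3: the generator of $v$.} Up to a function in $C_c^\infty$, we have $v=\ell(x_1)\zeta+\chi_1p$ with $\zeta\in C_c^\infty$. We first show that $\Hc(\ell\zeta)$ is bounded and Lipschitz. For $i\ge2$, the term $\Hc_i(\ell\zeta)=\ell\,\Hc_i\zeta$ has these properties. For $i=1$, let $\delta_s^2$ denote the symmetric second difference in $x_1$. It suffices to show that
\begin{equation}\label{abs}
\sup_x\int_0^1|\delta_s^2\psi(x)|\,s^{-2}ds<\infty
\end{equation}
for $\psi=\ell\zeta$ and its first derivatives. As $\ell\in C^{1,1/2}_{\loc}$, only the term $\ell'\zeta$ needs attention.

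Since $\ell'(y)=-2y\log|y|-y$, the function $\delta_s^2\ell'(y)$ is odd in $y$ and homogeneous of degree one in $(y,s)$. Hence $\int_0^\infty|\delta_s^2\ell'(y)|s^{-2}ds$ vanishes at $y=0$ and has the same value at all $y\ne0$. This value is finite, because $\delta_s^2\ell'(1)$ is $O(s^2)$ as $s\to0$ and $O(\log s)$ as $s\to\infty$. Finally, $\delta_s^2(\ell'\zeta)=\zeta\,\delta_s^2\ell'+O(s^{3/2})$. This proves \eqref{abs}.

The function $\chi_1p$ is Lipschitz, compactly supported and smooth away from $0$. It follows that $\Hc v$ is bounded and Lipschitz outside each ball centered at the origin. For $x\in\B_1$ with $x_1x_n\ne0$, \eqref{pbounds} gives $|\Hc_ip|\le C$ for $i<n$, and
\[
|\Hc_np(x)|\le C\int_0^1\min\{s,\,s^2x_1^{-2}\}\frac{ds}{s^2}=C\Big(1+2\log\frac1{|x_1|}\Big).
\]
So $|\Hc v|\le C_*(1+\log(1/|x_1|))$ a.e.\ in $\B_1$, with $C_*$ independent of $s_0$. These size bounds also hold with absolute values inside the integrals. By Fubini's theorem, $\Hc v^\ve=(\Hc v)^\ve$.

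Almost every line parallel to $e_1$ misses the origin. Hence \eqref{pbounds} shows that $\partial_1^2v=2\log(1/|x_1|)+O(1)$ in $\B_4$, in the sense of distributions. We choose $s_0=C_*/2$. Then $\G v$ is bounded below a.e.\ in $\B_1$.

\emph{Step 4: condition \textup{(ii)}.} Let $\ve<1/4$. The coefficients are constant in $\B_1$, so $\G v^\ve=(\G v)^\ve$ in $\B_{1/2}$. Outside $\B_{1/2}$, $\Hc v^\ve$ is bounded, and $\partial_1^2v^\ve$ is bounded below in $\B_2$, both uniformly in $\ve$. Thus $\G v^\ve\ge-C'$ on $\Rn$, with $C'$ independent of $\ve$. Outside $\B_2$ we have $\G v^\ve\to\Hc v$ uniformly. Take a cutoff $\chi_3\in C_c^\infty(\B_4)$ equal to $1$ on $\B_3$, and put
\[
g=(1-\chi_3)\,\Hc v-C'\chi_3.
\]
This function is bounded and Lipschitz, and it satisfies (ii). By Lemma \ref{lem:real}, $v$ is a value function up to an additive constant.
\end{proof}

\end{document}
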